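# METRIC ENTROPY DETERMINES CRITICAL REACH IN CONVEX DOMAINS, UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How hard can neural networks be to learn on a manifold of reach $r$? Dewasurendra used small-bias codes to prove exponential hardness at reach $\Theta(\sqrt n)$ in $[0,1]^n$. We answer the question for every compact convex domain $K$ and every fixed intrinsic dimension $k$, up to a constant factor in the reach and polynomial factors in the cost.

Let $P(K,r)$ be the packing number, and charge $Q/\tau^2$ for $Q$ statistical queries of tolerance $\tau$. If $P(K,Cr)$ exceeds a fixed polynomial in the ratio of the radius of $K$ to $r$, then $K$ contains a $k$-torus of reach at least $r$ on which learning one-hidden-layer ReLU networks from noise-free labels costs $\Omega(P(K,Cr))$. The constant $C$ depends only on $k$. Conversely, a polynomial multiple of $P(K,r/2)$ suffices under any known law on any closed $k$-manifold in $K$ of reach at least $r$. In the cube, the worst-case cost at reach $n^\alpha$ is therefore $n^{(1/2-\alpha+o(1))n}$ for $0\le\alpha<1/2$.

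The main tool is a version of Whitney's embedding theorem whose constants do not depend on the ambient dimension. Suppose that $K$ has $2k+1$ dimensions of room along a Lipschitz map from a $k$-manifold of bounded geometry. Then the map can be perturbed inside $K$ to a locally bi-Lipschitz embedding of constant reach exactly when it satisfies a local counting condition.

## 1 INTRODUCTION

Under the manifold hypothesis, data lie on a low-dimensional submanifold of a bounded domain. Reach measures the regularity of this submanifold. A large reach limits how much of it fits into the domain, and so limits how hard learning can be.

This tradeoff has been studied in the cube. Kiani et al. (2024) proved statistical-query (SQ) hardness at reach $n^\alpha$ for $\alpha<1/2$, and learnability at reach $\omega(\sqrt n)$. Dewasurendra proved $Q/\tau^2\ge\exp(\Omega(n))$ at reach $c\sqrt n$. That proof draws a sparse curve in a huge simplex and sends the vertices of the simplex to the words of a small-bias code. A restricted isometry then transfers reach from the simplex to the cube. The paper suggests that this use of codes has further applications.

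We determine how far it goes. The words of any code in $K$ form a packing, so the most one can hope for is a manifold as large as a packing of $K$. There are two obstacles. A packing of a general convex set has no algebraic structure, and segments between its points may cross. Moreover, a restricted isometry makes all distances between codewords comparable. This allows only $\exp(O(n))$ words, while packings of the cube at scale $n^\alpha$ have $\exp(\Omega(n\log n))$ points.

Our starting observation is that convexity supplies the redundancy of a code. If $L$ is convex with diameter at most two, and $\delta,\delta'\le1$, then

$$P(L,\delta\delta'/8)\ \ge\ P(L,\delta)\,P(L,\delta'). \tag{1}$$

Shrinking the scale by a constant factor thus raises the number of available positions to any fixed power, in every dimension. Wherever many sheets of a manifold compete for space, there are many more places to put them. We choose each codeword at random among nearby positions and ask for an isometry only locally. The Lovász local lemma then separates all sheets at once, even though the amount of competition varies across $K$.

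**Contributions.**

1. We characterize, up to constants, the Lipschitz maps into a convex set with enough room that can be approximated by embeddings of constant reach (Theorem 1).
2. We prove lower and upper bounds on SQ cost in every convex domain that match up to a constant in the reach and polynomial factors (Theorem 2). We evaluate them for the cube, the $\ell_1$ ball and power-law ellipsoids (Corollary 3).
3. At critical reach in the cube, the hard manifold can have any bounded geometry of exponential volume. The hard law can also approximate any given distribution (Corollary 4).
4. Under nonuniform Learning with Rounding, polynomial-time learning fails on a curve in every polynomially bounded convex domain of entropy $n^{\Omega(1)}$ (Theorem 5).

## 2 Related work

**Thick embeddings.** Whitney (1936) showed that maps from a $k$-manifold to $\mathbb R^{2k+1}$ can be approximated by embeddings. Kolmogorov & Barzdin (1967) and Gromov & Guth (2012) constructed thick embeddings of graphs and complexes. Barrett & Hume (2021) convert coarse wirings of graphs into thick embeddings. The constants in these works depend on the ambient space. Petrunin (2024) relates uniformly thick embeddings in a Euclidean space of large dimension to polynomial volume growth. Long thick curves on spheres are studied by Gerlach & von der Mosel (2010) and Campello et al. (2013). Here the container is an arbitrary convex set, and the constants depend on neither its shape nor its dimension. We know of no earlier result of this kind.

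Factoring an embedding through a sparse manifold in a simplex follows Dewasurendra. Combining packings by convex combinations, as in (1), is a device from entropy duality (Artstein et al., 2004). Comparing local packings by homothety is standard in convex estimation (Neykov, 2023).

Table 1: SQ lower bounds for noise-free one-hidden-layer networks on manifolds.

| Result | Domain | Reach | Lower bound on $Q/\tau^2$ |
|---|---|---|---|
| Kiani et al. (2024) | cube | $n^\alpha$, $\alpha<1/2$ | $\exp(n^{\Omega(1)})$ |
| Dewasurendra | cube | $c\sqrt n$ | $\exp(\Omega(n))$ |
| Corollary 3 | cube | $1\le r\le c\sqrt n$ | $(\sqrt n/r)^ne^{-O(n)}$, tight up to $e^{O(n)}$ |
| Theorem 2 | convex $K$ | $r$ | $\Omega(P(K,Cr))$, when superpolynomial |

**Hardness of shallow networks.** Our hard targets are periodic ridge functions, as in Song et al. (2017) and Shamir (2018). We analyze them by the pairwise-independence method of Chen et al. (2022), who also encode Learning with Rounding (Banerjee et al., 2012) in one hidden layer. Keeping a Boolean prefix constant on long arcs is due to Kiani et al. (2024) and Dewasurendra. Our nearest-neighbor bound is the interpolation argument of Kiani et al. (2024) with an explicit cover.

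## 3 Setting and Main Results

A set is $\delta$-separated if its points are at least $\delta$ apart. Write $P(L,\delta)$ for the largest size of such a subset of $L$, and $B(x,\rho)$ for the closed Euclidean ball. Throughout, $K\subset\mathbb R^n$ is compact and convex. Its local packing number at $x\in K$ is

$$P_x(\delta)=P(K\cap B(x,1),\delta).$$

Closed manifolds are smooth, compact and without boundary. For a closed submanifold, Federer (1959) proved

$$\operatorname{reach}(M)=\inf_{p\ne q\in M}\frac{\|q-p\|^2}{2\operatorname{dist}(q-p,T_pM)}. \tag{2}$$

A connected closed Riemannian manifold is *tame* if its sectional curvatures lie in $[-1,1]$ and its injectivity radius is at least one. We write $d_M$ for its distance. A map $f:M\to K$ is *$A$-uncrowded* if

$$\operatorname{vol}f^{-1}(B(x,1))\le A\,P_x(1/A)^A\qquad\text{for every }x\in f(M).$$

**Theorem 1** (Embedding with dimension-free reach)**.** *For $k\ge1$ and $A\ge2$ there is $C=C(k,A)$ such that the following holds for all $n$ and $K$. Let $M$ be a tame $k$-manifold and let $f:M\to K$ be $A$-Lipschitz.*

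1. *Suppose that $f$ is $A$-uncrowded, and that $K\cap B(x,1)$ contains a $(2k+1)$-dimensional ball of radius $1/A$ for every $x\in f(M)$. Then there is a smooth embedding $F:M\to K$ with $\sup\|F-f\|\le1/A$, with $\operatorname{reach}F(M)\ge1/C$, and with*
$$C^{-1}\min\{d_M(p,q),1\}\le\|F(p)-F(q)\|\le C\,d_M(p,q). \tag{3}$$
2. *Conversely, suppose that a smooth embedding $F:M\to K$ has $\sup\|F-f\|\le A$, reach at least $1/A$, and $\|DF(u)\|\ge1/A$ for all unit tangent vectors $u$. Then $f$ is $C$-uncrowded.*

The dimension $2k+1$ cannot be lowered, because a transverse double point in $\mathbb R^{2k}$ survives small perturbations.

A *network of size $S$* has one hidden ReLU layer, with width, weights and biases at most $S$ in absolute value. Targets take values in $[-1,1]$ on the data manifold, and labels are noise-free. An SQ oracle returns the mean of any query $\phi(x,y)\in[-1,1]$ up to error $\tau$. A learner must reach the stated squared error with probability $2/3$ for every target and every valid oracle. It may output any measurable function. Its *cost* is $Q/\tau^2$ if it uses at most $Q$ queries.

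For the learning results, assume $K\subset B(0,\Delta)$ and $0<r\le\Delta$. Put $\Lambda=n+\Delta+1/r$.

**Theorem 2** (SQ cost is a packing number)**.** *For each $k$ there is $C=C(k)$ with the following properties.*

1. *Let $N=P(K,Cr)$ and suppose that $N>(C\Delta/r)^{2k}$. Then $K$ contains a smooth $k$-torus of reach at least $r$ and volume at least $r^kN$. It passes within $Cr$ of every point of a half-size copy of $K$. Under its normalized volume, learning networks of width $C(\Delta/r)\log N$ and size $\Lambda^C$ to squared error $1/16$ costs at least $N/C$.*
2. *Every closed $k$-manifold in $K$ of reach at least $r$ has volume at most $Cr^kP(K,r/2)$. Under any known law on it, networks of size $S\ge1$ can be learned to squared error $\epsilon\in(0,1)$ at cost at most*
$$(\Lambda S/\epsilon)^C\,P(K,r/2).$$
*The nearest-neighbor rule succeeds with this many examples, without knowing the law or the manifold.*

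When $\Lambda$ is polynomial in $n$, learning at reach $r$ is thus easy if $P(K,r/2)$ is polynomial, and SQ-hard if $P(K,Cr)$ is superpolynomial.

Let $\mathsf{cost}_k(K,r)$ be the optimal cost of learning networks of size $\Lambda^C$ to error $1/16$, in the worst case over the manifolds and laws in part 2.

**Corollary 3** (Three domains)**.** *Fix $k$ and $\beta>0$. For a small constant $c>0$ and all large $n$, the following estimates hold, with constants depending only on $k$ and $\beta$.*

| $K$ | Range of $r$ | $\log\mathsf{cost}_k(K,r)$ |
|---|---|---|
| $[0,1]^n$ | $1\le r\le c\sqrt n$ | $n\log(\sqrt n/r)\pm O(n)$ |
| unit $\ell_1$ ball | $n^{-1/2}\le r\le c$ | $\Theta(r^{-2}\log(2+nr^2))$ |
| ellipsoid with semi-axes $j^{-\beta}$, $j\le n$ | $n^{-\beta}\le r\le(\log n)^{-\beta}$ | $\Theta(r^{-1/\beta})$ |

**Corollary 4** (Flexibility at critical reach)**.** *Fix $k$, $a>0$ and $\epsilon\in(0,1)$. There is $c>0$ such that the following hold for large $n$. Costs refer to networks of size $O(n)$ and error $1/16$.*

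1. *Every tame $k$-manifold of volume $V\in[1/c,e^{an}]$ embeds in $[0,1]^n$ with reach at least $c\sqrt n$, stretching tangent vectors by factors in $[c\sqrt n,\sqrt n/c]$. Learning under normalized volume costs at least $cV$.*
2. *Every law on $[0,1]^n$ is within Wasserstein-1 distance $\epsilon\sqrt n$ of a law on a closed curve in the cube of reach at least $c\sqrt n$. The latter law has density in $[c,1/c]$ relative to normalized arclength, and learning under it costs at least $ce^n$.*

Our Learning with Rounding (LWR) assumption is as follows. For some power of two $q\le\operatorname{poly}(m)$ and a uniform secret $s\in\mathbb Z_q^m$, label uniform vectors $a\in\mathbb Z_q^m$ by the leading bit of $\langle a,s\rangle\bmod q$. Polynomial-size circuits distinguish these labels from independent uniform bits with advantage only $o(1)$.

**Theorem 5** (Conditional computational hardness)**.** *Assume LWR. Let $K_n$ and $r_n$ satisfy $\Lambda\le\operatorname{poly}(n)$ and $\log P(K_n,r_n)\ge n^\gamma$ for a fixed $\gamma>0$. For large $n$, $K_n$ contains a closed curve of reach at least $cr_n$, where $c>0$ is universal. These curves carry target-independent laws, comparable to normalized arclength, under which no polynomial-time algorithm with efficiently evaluable hypotheses learns polynomial-size networks to error $1/16$.*

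## 4 CODING A MANIFOLD INTO A CONVEX SET

The embedding will be $F(p)=\sum_i\phi_i(p)v_i$, for a partition of unity $(\phi_i)$ and codewords $v_i\in K$. The following criterion certifies its reach.

**Lemma 6** (Reach criterion)**.** *Let $M$ be tame and $F:M\to\mathbb R^n$ smooth. Suppose that $\|\operatorname{Hess}F\|\le H$ and $\|F(p)-F(q)\|\ge\varepsilon\min\{d_M(p,q),1\}$. Then $F$ is an embedding of reach at least $\min\{\varepsilon^2/H,\varepsilon/2\}$.*

*Proof.* The lower bound makes $F$ an injective immersion. Put $t=d_M(p,q)$. If $t\le1$, Taylor expansion along a shortest geodesic puts $F(q)-F(p)$ within $Ht^2/2$ of the tangent space. The quotient in (2) is then at least $\varepsilon^2/H$. If $t>1$, it is at least $\|F(q)-F(p)\|/2\ge\varepsilon/2$. □

### 4.1 THE ABSTRACT SPARSE MANIFOLD

**Lemma 7** (Sparse coordinates)**.** *Let $0<\rho\le1/10$, and let $\{p_i\}$ be a maximal $\rho/100$-separated subset of a tame $k$-manifold. There is a smooth partition of unity with $\phi_i$ supported within distance $\rho$ of $p_i$. Its first two covariant derivatives are bounded by $C$, and*

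$$\max_i|D\phi_i(u)|\ge1/C,\qquad\max_i|\phi_i(p)-\phi_i(q)|\ge\min\{d_M(p,q),1\}/C$$

*for all unit tangent vectors $u$ and all points $p,q$. Here $C=C(k,\rho)$.*

Appendix A proves this using normalized radial bumps. We also use the Bishop and Günther volume comparisons: in a tame manifold, a ball of radius $t\le1$ has volume between $c_kt^k$ and $C_kt^k$.

### 4.2 CONVEXITY AMPLIFIES PACKINGS

To prove (1), take a $\delta$-separated set $\Sigma\subset L$ and a $\delta'$-separated set $\Sigma'\subset L$. Put $\lambda=\delta/8$ and form the points

$$(1-\lambda)y+\lambda y'\in L,\qquad y\in\Sigma,\ y'\in\Sigma'. \tag{4}$$

Two points with different $y$ are at least $(1-\lambda)\delta-2\lambda\ge\delta/2$ apart. Two with the same $y$ and different $y'$ are at least $\lambda\delta'$ apart. This gives (1), and iteration gives

$$P(L,(\delta/8)^\ell)\ge P(L,\delta)^\ell. \tag{5}$$

Contracting towards $x\in K$ gives a second inequality. For $R\ge1$,

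$$P(K\cap B(x,R),\delta)\le P_x(\delta/R). \tag{6}$$

In the rest of this section, constants depend only on $k$ and $A$.

**Lemma 8** (Spread codewords)**.** *Assume the hypotheses of Theorem 1(1). For $x\in f(M)$, put $V_x=\operatorname{vol}f^{-1}(B(x,8))$. There are constants $C,\varepsilon_0>0$ and probability measures $\mu_x$ on $K\cap B(x,1/(2A))$ such that*

$$\mu_x(B(z,\varepsilon))\le C\varepsilon^{2k+1}/V_x\qquad\text{for all }z\in\mathbb R^n,\ \varepsilon\le\varepsilon_0.$$

*Proof.* Put $\delta=1/(9A)$. By (6), a maximal $1$-separated subset of $f(M)\cap B(x,8)$ has at most $P_x(\delta)$ points. Each such point $y$ satisfies

$$P_y(1/A)\le P(K\cap B(x,9),1/A)\le P_x(\delta).$$

Apply the uncrowdedness condition at these points, and then (5). This gives

$$V_x\le A\,P_x(\delta)^{A+1}\le A\,P_x(\delta_1),\qquad\delta_1=(\delta/8)^{\lceil A\rceil+1}.$$

Choose a $\delta_1$-separated set $\Sigma\subset K\cap B(x,1)$ with $|\Sigma|\ge V_x/A$. Let $y$ be uniform on $\Sigma$, and let $y'$ be independent and uniform on the given $(2k+1)$-ball. Put $\lambda=\delta_1/8$ and $Z=(1-\lambda)y+\lambda y'$.

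As in (4), $Z$ is uniform on a union of $|\Sigma|$ balls of dimension $2k+1$ and radius $\lambda/A$, which are at least $\delta_1/2$ apart. An ambient ball of radius $\varepsilon<\delta_1/4$ meets at most one of them. It therefore has probability at most $(A\varepsilon/\lambda)^{2k+1}/|\Sigma|$. Take $\mu_x$ to be the law of $x+(Z-x)/(2A)$. □

### 4.3 CHOOSING THE CODEWORDS

We use the following form of the local lemma (Alon & Spencer, 2016, Chapter 5). Consider finitely many events determined by independent variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none occurs. This is the general local lemma with weights $2\Pr(E)$.

*Proof of Theorem 1(1).* Apply Lemma 7 with $\rho=1/(10A^2)$, and put $x_i=f(p_i)$. Draw $v_i\sim\mu_{x_i}$ independently and set $F=\sum_i\phi_iv_i$. By convexity, $F$ takes values in $K$.

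*Bounds valid for every outcome.* For $p$ in the support of $\phi_i$,

$$\|v_i-f(p)\|\le1/(2A)+A\rho\le1/A.$$

Hence $\|F-f\|\le1/A$. The derivatives of the $\phi_i$ sum to zero, so we may replace $v_i$ by $v_i-f(p)$ when differentiating at a fixed point $p$. Boundedly many supports contain $p$. Thus $\|DF\|$ and $\|\operatorname{Hess}F\|$ are at most a constant $H\ge1$.

Let $U_a$ be the closed ball of radius $\rho$ about $p_a$. These balls cover $M$. On $U_a$, both $F$ and $DF$ depend only on the codewords indexed by

$$I_a=\{i:d_M(p_i,p_a)\le2\rho\}.$$

Each $I_a$ has bounded size, and each $i$ lies in boundedly many $I_a$.

Call $a$ and $b$ *close* if $\|x_a-x_b\|\le3$, allowing $a=b$. Since $F(U_a)\subset B(x_a,1)$, the sets $F(U_a)$ and $F(U_b)$ are at least $1$ apart unless $a$ and $b$ are close.

*Anticoncentration.* Let $N_a$ be the number of indices close to $a$. Suppose that $a$ and $b$ are close and $i\in I_a\cup I_b$. Then $x_i$ is within $4$ of both $x_a$ and $x_b$. Consider the balls of radius $\rho/300$ about the points $p_j$ with $j$ close to $a$ or to $b$. They are disjoint, and $f$ maps them into $B(x_i,8)$. Therefore $\max\{N_a,N_b\}\le CV_{x_i}$.

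Let $w$ be a fixed real vector supported on $I_a\cup I_b$. Condition on all codewords except one with the largest $|w_i|$. For $\varepsilon\le\varepsilon_0\|w\|_\infty$, Lemma 8 gives

$$\Pr\Big(\Big\|\sum_iw_iv_i\Big\|\le\varepsilon\Big)\le\frac{C\,(\varepsilon/\|w\|_\infty)^{2k+1}}{\max\{N_a,N_b\}}. \tag{7}$$

*Short tangents.* For a small $\varepsilon_1>0$, let $E_a$ be the event that $\|DF(u)\|<\varepsilon_1$ for some unit vector $u$ based in $U_a$. Take an $\varepsilon_1$-net of $U_a$, and an $\varepsilon_1$-net of the unit tangent sphere at each of its points. This gives at most $C\varepsilon_1^{-2k}$ vectors.

If $E_a$ occurs, parallel transport and the bound $H$ show that one of these vectors has image of norm at most $(1+2H)\varepsilon_1$. Lemma 7 and (7), with $w_i=D\phi_i(u)$ for each net vector $u$, give

$$\Pr(E_a)\le C\varepsilon_1.$$

*Short chords.* Put $t_1=\varepsilon_1/H$, and let $\varepsilon_2\le t_1/4$ be small. For close $a$ and $b$, let $E_{ab}$ be the event that some $p\in U_a$ and $q\in U_b$ have $d_M(p,q)\ge t_1$ and $\|F(p)-F(q)\|<\varepsilon_2$.

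Taking $\varepsilon_2$-nets of $U_a$ and $U_b$ gives at most $C\varepsilon_2^{-2k}$ pairs. If $E_{ab}$ occurs, one net pair $(p',q')$ has $d_M(p',q')\ge t_1/2$ and images within $(1+2H)\varepsilon_2$. Lemma 7 and (7), with $w_i=\phi_i(p')-\phi_i(q')$, give

$$\Pr(E_{ab})\le\frac{C\varepsilon_2\,t_1^{-2k-1}}{\max\{N_a,N_b\}}.$$

*Conclusion.* For fixed $a$ there are $N_a$ events $E_{ab}$. The events involving any one codeword therefore have total probability at most $C(\varepsilon_1+\varepsilon_2t_1^{-2k-1})$. Each event involves boundedly many codewords. Choose first $\varepsilon_1$ and then $\varepsilon_2$ small enough for the local lemma, and fix an outcome avoiding all the events.

If $t=d_M(p,q)\le t_1$, then

$$\|F(p)-F(q)\|\ge\varepsilon_1t-Ht^2/2\ge\varepsilon_1t/2.$$

All other pairs have images at least $\varepsilon_2$ apart. This proves (3), and Lemma 6 bounds the reach. □

*Proof of Theorem 1(2).* We use a consequence of Proposition 6.3 of Niyogi et al. (2008). On a closed submanifold of reach at least $r$,

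$$\|x-y\|\le r/2\quad\Longrightarrow\quad\text{the geodesic distance from $x$ to $y$ is at most }r. \tag{8}$$

Thus the preimage under $F$ of a ball of radius $1/(4A)$ has diameter at most one in $M$, and volume at most $C_k$. The set $f^{-1}(B(x,1))$ is mapped by $F$ into $K\cap B(x,A+1)$. By (6), the latter set is covered by $P_x(1/(4A(A+1)))$ such balls. □

## 5 Manifolds as large as the packing

A large packing already provides the room that Theorem 1 needs. The next lemma is proved in Appendix B.

**Lemma 9** (Inscribed balls)**.** *Suppose that $K$ lies in a ball of radius $\Delta$ and $P(K,\delta)>(1+4\Delta/\delta)^{d-1}$. Then $K$ contains a $d$-dimensional ball of radius $\delta\max\{c_d,1/(4n)\}$, where $c_d>0$ depends only on $d$.*

*Proof of the geometric claims in Theorem 2(1).* Rescale so that $Cr=1$ and $N=P(K,1)$. The constants below do not depend on $C$. If $C\ge5$, Lemma 9 gives a $(2k+1)$-ball in $K$ with some center $o$ and radius $c_{2k+1}$. Put $K'=(K+o)/2$. Every point of $K'$ is the center of a $(2k+1)$-ball in $K$ of half that radius.

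Take a largest $1/2$-separated set $\Sigma\subset K'$. It has $N$ points and is $1/2$-dense in $K'$. Since $K'$ is connected, so is the graph joining points of $\Sigma$ at distance at most one. Traverse a spanning tree depth first, moving along each edge linearly in unit time. This is a closed path of duration $2(N-1)$. Regard it as a $1$-Lipschitz map $f$ on the tame flat torus

$$M=\big(\mathbb R/2(N-1)\mathbb Z\big)\times(\mathbb R/2\mathbb Z)^{k-1}$$

that depends only on the first coordinate.

The tree edges meeting $B(x,1)$ form a forest on $\Sigma\cap B(x,2)$. By (6) there are at most $P_x(1/4)$ of them. Each is traversed twice, so

$$\operatorname{vol}f^{-1}(B(x,1))\le2^kP_x(1/4).$$

Theorem 1 applies with $A=A(k)$ and gives an embedding $F$ with a constant $C_0(k)$. Its image has reach at least $1/C_0$, has volume at least $C_0^{-k}N$, and passes within distance one of every point of $K'$. Take $C\ge C_0$. □

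## 6 MATCHING FULL-SQ BOUNDS

**Lemma 10** (Separated inputs are hard)**.** *Let $\mathcal D$ be a law on $B(0,\Delta)$, and let $r\le\Delta$. Suppose that independent draws satisfy $\Pr(\|X-X'\|<r)\le1/N$, where $N$ exceeds a universal constant. Then some class of networks costs $\Omega(N)$ to learn to error $1/16$. Its widths and biases are $O((\Delta/r)\log N)$, its hidden weight vectors have norm at most $10\sqrt{n\log N}/r$, and its output weights are at most $8$.*

*Proof.* Put $W=\lceil2(\Delta/r)\log N\rceil+1$. Let $g(t)=1-4\operatorname{dist}(t,\mathbb Z)$ for $|t|\le W$, and $g(t)=1$ otherwise. This function is a combination of $4W+2$ ReLU units. Draw the target

$$h(x)=g(\langle w,x\rangle+\theta),\qquad w\sim\mathcal N\big(0,r^{-2}(\log N)I\big),\quad\theta\sim\operatorname{Unif}[0,1].$$

The stated bound on $\|w\|$ holds with probability at least $0.99$. At any fixed $x\in B(0,\Delta)$, the argument of $g$ leaves $[-W,W]$ with probability at most $2N^{-2}$.

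Fix $x$ and $x'$ at distance at least $r$. Modulo one, the argument at $x$ is uniform and independent of the difference $\langle w,x'-x\rangle$. This difference is Gaussian with variance at least $\log N$. By its Fourier series, its density modulo one differs from $1$ by at most $2\sum_{j\ge1}N^{-2\pi^2j^2}\le1/N$. Hence $(h(x),h(x'))$ is within $O(1/N)$ in total variation of the uniform law on $[-1,1]^2$.

Let $U$ be uniform on $[-1,1]$ and independent of $X$. For a query $\phi$, put $\phi_0(x,y)=\phi(x,y)-\mathbb E\phi(x,U)$. Expanding the square with two independent inputs gives

$$\mathbb E_h\big(\mathbb E_X\phi_0(X,h(X))\big)^2=\mathbb E_{X,X'}\mathbb E_h\,\phi_0(X,h(X))\,\phi_0(X',h(X'))=O(1/N). \tag{9}$$

Let the oracle reply $\mathbb E\phi(X,U)$ whenever this reply is valid. Consider the run in which all replies have this form. Its queries and its output $\widehat h$ do not depend on $h$. By (9) and Markov's inequality, it differs from the true run with probability $O(Q/(N\tau^2))$.

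Clip $\widehat h$ to $[-1,1]$. Its loss against $U$ is at least $1/3$. Applying (9) to $(\widehat h(x)-y)^2/4$ shows that its loss against $h$ is at most $1/16$ with probability $O(1/N)$. Therefore

$$2/3-0.01\le O(Q/(N\tau^2))+O(1/N),$$

which proves the lemma. □

*Proof of the lower bound in Theorem 2(1).* Use the torus and the scaling of Section 5. By (3), points whose images are closer than $r\le1/C_0$ have $d_M<1$. Also by (3), $F$ changes volumes by bounded factors. Thus $\Pr(\|X-X'\|<r)\le C_1(k)/N$. Since $N>C^{2k}$, Lemma 10 applies with $N/C_1$ when $C$ is large. We apply it in the original units. The size is at most $\Lambda^C$ because $\log N\le n\log(1+2\Delta/r)$. □

*Proof of Theorem 2(2).* The manifold $M$ is covered by $P(K,r/2)$ balls of radius $r/2$ centered on it. By (8), each meets $M$ inside a geodesic ball of radius $r$. The second fundamental form has norm at most $1/r$, so the sectional curvatures are at least $-2/r^2$. Bishop's inequality gives the volume bound.

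Next we refine the cover. For $p\in M$ and $\rho\le r/2$, formula (2) puts $M\cap B(p,\rho)$ within $\rho/4$ of the tangent plane at $p$. A $3\rho/4$-separated subset projects to a $\rho/4$-separated subset of a $k$-ball of radius $\rho$. It therefore has at most $9^k$ points. Iteration partitions $M$ into

$$m\le(2+r/\delta)^{O(k)}P(K,r/2)$$

cells of diameter at most $\delta$. Networks of size $S$ are $S^3\sqrt n$-Lipschitz. With $\delta=\epsilon/(16S^3\sqrt n)$, each varies by at most $\epsilon/16$ on a cell.

After $t$ examples, a fresh point falls in an unsampled cell with probability at most $m/t$. The nearest-neighbor rule thus has expected loss at most $(\epsilon/16)^2+4m/t$. By Markov's inequality, $t=\lceil24m/\epsilon\rceil$ suffices.

For the SQ learner, put $\tau=\epsilon/(64\sqrt m)$. Discretizing parameters gives a $\tau$-net $\mathcal G$ of the class in the supremum norm on $M$, with $\log|\mathcal G|\le\operatorname{poly}(\Lambda,S)\log(1/\tau)$. Ask $Q$ queries $y\,\xi(x)$, where each $\xi$ assigns independent random signs to the cells. Output any $g\in\mathcal G$ whose values $\mathbb E[g\xi]$ all lie within $2\tau$ of the replies. The net point nearest to the target $h$ qualifies.

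Suppose that $g\in\mathcal G$ has loss greater than $\epsilon$. Then $\mathbb E|g-h|>\epsilon/2$. The integrals $a_j$ of $g-h$ over the cells satisfy $\|a\|_1\ge\epsilon/2-\epsilon/8$, so $\|a\|_2\ge16\tau$. By the Paley–Zygmund inequality, each query has $|\mathbb E[(g-h)\xi]|\ge8\tau$ with probability at least $3/16$. Any such query rejects $g$. Thus $Q=O(\log(2|\mathcal G|))$ suffices. Since $\log m$ is polynomial in $\Lambda S/\epsilon$, the cost is as claimed. □

Corollaries 3 and 4 are derived in Appendix C.

## 7 Conditional hardness beyond SQ

We now prove Theorem 5. The proof finds a slice of $K$ that holds a long curve, together with transverse directions that hold a Boolean prefix. Rescale so that $r_n=1$, and put $d=\lfloor n^{\gamma/2}\rfloor$ and $J=2^d$.

**A large slice.** Let $m_*=\max_{x\in K}P(K\cap B(x,2),1)$. By homothety, for $\rho\ge1$ and $x\in K$, the set $K\cap B(x,2\rho)$ is covered by $m_*$ balls of radius $\rho$ centered in $K$. Iteration gives $P(K,1)\le m_*^{O(\log n)}$. Some $K\cap B(x,2)$ therefore contains a $1$-separated set of size $\exp(\Omega(n^\gamma/\log n))$.

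By Lemma 9, $K$ contains $o+B_E(\beta)$ for some $o$. Here $E$ is a $d$-dimensional linear subspace, and $B_E(\beta)$ is its ball of radius $\beta=1/(4n)$. Let $\pi$ be the orthogonal projection onto $E$. The projected packing is covered by $(1+4/\beta)^d$ balls of radius $\beta$. For large $n$, at least $J^2$ packing points $y$ therefore satisfy $\|\pi y-e\|\le\beta$ for a single $e\in E$.

Let $L$ be the convex hull of the points

$$\tfrac13y+\tfrac13(o+e-\pi y)+\tfrac13o.$$

These points are $1/4$-separated, and $L$ has diameter at most two. The map $\pi$ is constant on $L$, and $L+B_E(\beta/3)\subset K$.

**The curve.** By Lemma 9, $L$ contains a three-dimensional ball of universal radius. Map a circle of length $J^2$ to its center. By (6), this constant map is $8$-uncrowded in $L$. Theorem 1 gives an embedding $F$ into $L$, and its proof bounds $\|F''\|$ by a constant.

Divide the circle into $J$ equal arcs and give arc $j$ a word $z_j\in\{0,1\}^d$. Let $Z(t)=z_j$ on arc $j$, except on its last unit interval, where $Z$ moves to $z_{j+1}$ by a fixed smooth step function. Identify $\mathbb R^d$ isometrically with $E$, and set

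$$G(t)=F(t)+\frac{\beta}{3\sqrt d}Z(t)\in K.$$

The chords of $G$ are at least as long as those of $F$, and its first two derivatives are bounded. Lemma 6 gives constant reach. For uniform $t$, the law of $G(t)$ is comparable to normalized arclength. Moreover, $Z(t)$ is an affine function of $G(t)$ with polynomially bounded coefficients.

**The reduction.** Put $m=\lfloor\sqrt d\rfloor$, and read $a\in\mathbb Z_q^m$ in binary from the first $m\log_2q$ bits of $z$. The integer $\langle a,s\rangle\in[0,mq^2]$ is a linear form in $z$. Encode its LWR bit as a sign and interpolate linearly between integers. This gives a polynomial-size network $h_s$ in the variable $G(t)$.

A *predictor* is a circuit that receives labeled points and guesses the sign of the label at one fresh point. Its accuracy is averaged over the points and over $s$. Points are presented to the requested precision by rounding $F(t)$ and the scaled basis of $E$ separately.

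First choose the words $z_j$ independently and uniformly. With probability $1-o(1)$, the parameters of polynomially many points fall in distinct arcs and avoid the transitions. Given such parameters, the prefixes are independent and uniform. Fix the best parameters and hardwire their images under $F$. The predictor can now be run on LWR samples, while against uniform labels its accuracy is exactly $1/2$. So every polynomial-size predictor has accuracy at most $1/2+o(1)$ on average over the words.

We fix the words by a counting argument, as in Goldreich & Krawczyk (1992). A predictor of size at most $J^{1/4}$ reads at most $J^{1/4}$ points. Changing one word therefore changes its accuracy by at most $2J^{-3/4}$. By McDiarmid's inequality, its accuracy exceeds the average by $0.01$ with probability $\exp(-\Omega(\sqrt J))$. There are $\exp(O(J^{1/4}\log J))$ such predictors. Hence one choice of words limits every polynomial-size predictor to accuracy $0.51+o(1)$.

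Off the transitions, a wrong sign incurs squared loss at least one. After fixing its coins, a successful learner would give a predictor of accuracy at least $\frac23\cdot\frac{15}{16}-o(1)=\frac58-o(1)$. This contradiction proves Theorem 5. □

## 8 Discussion and limitations

The threshold $\sqrt n$ in the cube is the scale at which packings of the cube become large. Theorem 2 shows that the same rule holds in every convex domain, and that no construction can do substantially better. The transition need not be abrupt. In the $\ell_1$ ball, learning is polynomial at every constant reach, and the cost becomes exponential in $n$ only at reach $O(n^{-1/2})$.

Convexity cannot be weakened to star-shapedness. A union of segments from the origin can have an exponentially large packing and contain no embedded closed curve.

The results have several limitations. The constants depend on $k$ and are far from optimal. The SQ bounds match for the quantity $Q/\tau^2$, not at each fixed tolerance, and the SQ upper bound assumes a known input law. The laws in Theorems 2 and 5 are not claimed to be efficiently samplable. Appendix D gives samplable hard curves when an efficiently indexed packing of diameter $O(r)$ is available. Finally, Theorem 5 needs LWR against circuits, which is stronger than the uniform assumption used for the cube.

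### Reproducibility statement

The work is theoretical. Each result is proved in Sections 4–7 or Appendices A–D, from the published results stated where they are used.

## REFERENCES

Noga Alon and Joel Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

Shiri Artstein, Vitali Milman, and Stanisław Szarek. Duality of metric entropy. *Annals of Mathematics*, 159, 2004.

Abhishek Banerjee, Chris Peikert, and Alon Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

Benjamin Barrett and David Hume. Thick embeddings of graphs into symmetric spaces via coarse geometry. arXiv preprint, 2021.

Antonio Campello, Cristiano Torezzan, and Sueli Costa. Curves on flat tori and analog source-channel codes. arXiv:1302.4706, 2013.

Sitan Chen, Aravind Gollakota, Adam Klivans, and Raghu Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *NeurIPS*, 2022.

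Pahan Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript.

Herbert Federer. Curvature measures. *Transactions of the AMS*, 93, 1959.

Henryk Gerlach and Heiko von der Mosel. On sphere-filling ropes. arXiv:1005.4609, 2010.

Oded Goldreich and Hugo Krawczyk. Sparse pseudorandom distributions. *Random Structures & Algorithms*, 3, 1992.

Misha Gromov and Larry Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Mathematical Journal*, 161, 2012.

Bobak Kiani, Jason Wang, and Melanie Weber. Hardness of learning neural networks under the manifold hypothesis. In *NeurIPS*, 2024.

Andrey Kolmogorov and Yan Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 19, 1967.

Matey Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69, 2023.

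Partha Niyogi, Stephen Smale, and Shmuel Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39, 2008.

Peter Petersen. *Riemannian Geometry*. Springer, third edition, 2016.

Anton Petrunin. Tubed embeddings. arXiv preprint, 2024.

Carsten Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40, 1984.

Ohad Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 19, 2018.

Le Song, Santosh Vempala, John Wilmes, and Bo Xie. On the complexity of learning neural networks. In *NeurIPS*, 2017.

Hassler Whitney. Differentiable manifolds. *Annals of Mathematics*, 37, 1936.

## A SPARSE COORDINATES

This appendix proves Lemma 7. Constants depend on $k$ and $\rho$. Hessian comparison (Petersen, 2016, Chapter 6) gives two facts on the open unit ball about any point of a tame manifold. The distance to the center is convex along geodesics, and its square is smooth with uniformly bounded Hessian.

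Let $\psi(y)=\exp(-1/(1-y))$ for $y<1$, and $\psi(y)=0$ otherwise. Define

$$\psi_i(p)=\psi\big(d_M(p,p_i)^2/\rho^2\big),\qquad\phi_i=\psi_i\Big/\sum_j\psi_j.$$

At each point, boundedly many $\psi_j$ are nonzero and their sum is at least $\psi(10^{-4})$. The upper bounds on derivatives follow.

For the lower bounds, let $\gamma$ be a unit-speed geodesic. Choose $p_i$ within $\rho/100$ of $\gamma(\rho/2)$, and $p_j$ within $\rho/100$ of $\gamma(-\rho/2)$. The functions $a(t)=d_M(\gamma(t),p_i)$ and $b(t)=d_M(\gamma(t),p_j)$ are convex on $[-\rho,\rho]$. They differ from $|t-\rho/2|$ and $|t+\rho/2|$, respectively, by at most $\rho/100$. For $0\le t\le\rho/4$, both lie in $[\rho/5,4\rho/5]$, and

$$a'(t)\le\frac{a(\rho/2)-a(t)}{\rho/2-t}\le-\frac12,\qquad b'(t)\ge\frac{b(t)-b(-\rho/2)}{t+\rho/2}\ge\frac12.$$

Since $(\log\psi)'\le-1$ on $[0,1)$, the function $\log(\phi_i/\phi_j)$ increases along this segment at rate at least $1/(5\rho)$. Both $\phi_i$ and $\phi_j$ stay above a positive constant there. This proves the tangent bound, and the chord bound when $d_M(p,q)\le\rho/4$.

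If $d_M(p,q)>\rho/4$, choose $p_i$ within $\rho/100$ of $p$ and $p_j$ within $\rho/100$ of $q$. Then

$$\psi_i(p)-\psi_j(p)\ge\psi(10^{-4})-\psi(1/25)>0,$$

and the same bound holds for $\psi_j(q)-\psi_i(q)$. So $\phi_i-\phi_j$ is at least $c$ at $p$ and at most $-c$ at $q$. □

## B INSCRIBED BALLS

This appendix proves Lemma 9. Suppose that $K$ lay within $\delta/4$ of an affine subspace of dimension at most $d-1$. A $\delta$-separated subset would project to a $\delta/2$-separated subset of a ball of radius $\Delta$ in that subspace. It would have at most $(1+4\Delta/\delta)^{d-1}$ points. So no such subspace exists.

Pick $y_0\in K$. For $j=1,\dots,d$, let $y_j\in K$ be farthest from the affine span of the earlier points, at distance $h_j$. Then $h_j>\delta/4$. In the Gram–Schmidt basis, the matrix with columns $y_j-y_0$ equals $\operatorname{diag}(h_1,\dots,h_d)\,U$. Here $U$ is upper triangular with unit diagonal. Its entries have absolute value at most one by the choice of the $y_j$. Thus $\|U^{-1}\|\le C_d$, and the simplex spanned by the $y_j$ contains a $d$-ball of radius $c_d\delta$.

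By John's theorem, $K$ contains an ellipsoid whose dilation by $n$ about its center contains $K$. Its $d$th largest semi-axis must exceed $\delta/(4n)$, since otherwise its top $d-1$ axes would span a forbidden subspace. This gives the other radius. □

## C THE COROLLARIES

*Proof of Corollary 3.* We insert three packing estimates into Theorem 2.

For the cube, volume comparison gives $(c\sqrt n/\delta)^n\le P(K,\delta)\le(1+2\sqrt n/\delta)^n$.

For the $\ell_1$ ball, the theorem of Schütt (1984) gives $\log P(K,\delta)=\Theta(\delta^{-2}\log(2+n\delta^2))$ when $n^{-1/2}/2\le\delta\le1$.

For the ellipsoid, let $n^{-\beta}/2\le\delta\le1/2$. It contains a ball of radius $2\delta$ and dimension $j=\lfloor(2\delta)^{-1/\beta}\rfloor$, so $P(K,\delta)\ge2^j$. Now put $u=(4/\delta)^{1/\beta}$. Dropping the coordinates beyond $u$ moves points by at most $\delta/4$, and the remaining semi-axes are at least $\delta/4$. Volume comparison gives

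$$P(K,\delta)\le\prod_{j\le\min\{u,n\}}2(u/j)^\beta\le(2e^\beta)^u.$$

In each stated range, these estimates verify the hypothesis of Theorem 2(1). They also absorb the term $O(\log n)$ coming from the polynomial factor in Theorem 2(2). □

*Proof of Corollary 4.* Work in $K=[0,n^{-1/2}]^n$, which has diameter one. A greedy binary code of distance $n/4$ gives $P_x(1/2)=P(K,1/2)\ge e^{n/8}$. Lemma 9 gives a $(2k+1)$-ball of constant radius. So Theorem 1(1) applies, with a constant $A$, to every $O(1)$-Lipschitz map from a tame manifold of volume $V\le e^{O(n)}$.

By (3), two independent points of the embedded manifold are within a small constant distance with probability $O(1/V)$. This holds for every law comparable to volume. After scaling by $\sqrt n$, Lemma 10 gives cost $\Omega(V)$ for networks of size $O(n)$. Taking $f$ constant proves part 1.

For part 2, move the given law to an $\epsilon$-net of $K$ with at most $(3/\epsilon)^n$ points. Round its masses to multiples of $1/N$, where $N=\lceil(3e/\epsilon)^n\rceil$. This gives a list $y_1,\dots,y_N$ whose empirical law is within Wasserstein distance $2\epsilon$ of the given one.

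On $\mathbb R/N\mathbb Z$, let $f$ equal $y_i$ on $[i,i+1-\epsilon]$ and then move linearly to $y_{i+1}$. This map is $1/\epsilon$-Lipschitz. Choose $F$ within $\epsilon$ of $f$. The image of the uniform law under $F$ is within $4\epsilon$ of the given law, and (3) bounds its density. Replace $\epsilon$ by $\epsilon/4$. □

## D EFFICIENT SAMPLING

**Proposition 11.** *Fix $A\ge1$. Suppose that a circuit of size $S$ maps $\{0,1\}^\ell$ injectively to an $r$-separated set of rational points in $K$ of diameter at most $Ar$, with $\ell$ large. A randomized polynomial-time algorithm outputs, with probability $1-O(2^{-\ell})$, a description of a closed curve in $K$ of reach $\Omega(r)$. The curve carries a law comparable to normalized arclength, under which learning polynomial-size networks to error $1/16$ costs $\Omega(2^\ell)$. This law can be sampled to $b$ bits in time $\operatorname{poly}(S,b)$. Constants depend only on $A$.*

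*Proof.* Rescale so that $Ar=1$. Applying (4) twice gives an efficiently indexed set $\Sigma$ of $2^{3\ell}$ points in the convex hull of the given set. Their separation is a constant $\delta_1$.

Run the construction of Section 4.3 on a circle of length $2^\ell$, with $\rho=1/10$ and equally spaced $p_i$. Treat all pairs of indices as close, and draw each $v_i$ uniformly from $\Sigma$. The derivative bounds hold because $\Sigma$ has diameter at most one.

Each bad event involves at most a constant number $s$ of codewords, so $s$-wise independence suffices. We obtain it from a random polynomial of degree less than $s$ over $\mathbb F_{2^{3\ell}}$. A ball of radius below $\delta_1/2$ contains at most one point of $\Sigma$. For small constants $\varepsilon_1$ and $\varepsilon_2$, the right side of (7) can thus be replaced by $2^{-3\ell}$. There are $O(2^{2\ell})$ events, each tested on a net of constant size. A union bound shows that they all fail with probability $1-O(2^{-\ell})$.

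Inequality (3) and the reach bound follow as before, and Lemma 10 gives the cost. To sample, choose $t$ uniformly and compute $F(t)$. This needs a constant number of codewords and of the explicit bumps from Appendix A. □
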